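# Comparison of Mode Observation Laws for Feedback Stabilization of Switched Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time Markov jump linear systems whose active mode is observed at the instants of a renewal process. We determine when one law $\mu$ for the observation intervals is at least as good as another law $\nu$, in the sense that every system stabilizable under $\nu$ is stabilizable under $\mu$. For laws with finite means and generating functions $\hat\mu$ and $\hat\nu$, this is so if and only if the power series $(1-\hat\nu)/(1-\hat\mu)$ has nonnegative coefficients. The equivalence holds for almost sure and for moment stabilization when the controller switches among a given finite set of gains. It also holds for moments of order $p\le1$ when the controller is an arbitrary causal one. For arbitrary causal controllers and $p>1$, the criterion remains exact if either law is periodic, and two laws of bounded support are comparable only if $1-\hat\mu$ divides $1-\hat\nu$. However, the criterion is not necessary in general: we give a pair of laws that violates it and for which mean-square stabilizability transfers for every system. Examples compare random with periodic observation.

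## 1. Introduction

Much of the control theory of Markov jump linear systems assumes that the controller knows the active mode (Costa, Fragoso and Marques, 2005). When the mode has to be detected or transmitted, it may be known only occasionally. Cetinkaya and Hayakawa (2014) modeled the observation instants by a renewal process and gave sufficient conditions for almost sure stabilization by a gain that is held between observations. Related work treats stability under regenerative switching (Ogura and Preciado, 2016) and design with detectors, hidden-Markov observations or uncertain clusters (Costa, Fragoso and Todorov, 2015; Ogura et al., 2018; Persiani et al., 2026). Guo (2026) characterizes adaptive stabilizability in continuous time with unobserved modes. These results concern a given plant.

Cetinkaya and Hayakawa also raised two issues about the observation mechanism itself. They remarked that random sampling can outperform periodic sampling. They also sought guarantees that require only an upper bound on the observation intervals, which led them to additional assumptions on the plant. Both issues lead to one question: **when does stabilizability under one observation law guarantee stabilizability under another, whatever the plant?**

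In this paper we answer this question with an explicit criterion (Theorem 4.1). It applies to almost sure and moment stabilization with a finite set of gains, and to moments of order $p\le1$ with unrestricted controllers. In these settings, $\mu$ can replace $\nu$ only if the controller can reproduce $\nu$ exactly by discarding observations as they arrive. Otherwise there is a planar plant that a simple linear law stabilizes under $\nu$ and that no controller of the class stabilizes under $\mu$. In particular, neither a higher observation rate nor uniformly shorter intervals is sufficient.

We then consider higher moments with unrestricted controllers. Theorem 4.4 shows that much of this rigidity persists. Theorem 4.5 shows that it does not persist entirely: in mean square, a controller can imitate an observation law by superposing virtual closed loops with weights that may be negative.

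The form of Theorem 4.1 follows Blackwell's (1953) comparison of experiments; see Greenshtein (1996) for sequential experiments and Yang and Yang (2026) for a recent general treatment. The link between the coefficient condition and discarding observations is a discrete case of Rost's (1971) theorem on Skorokhod embedding. Hazard-rate conditions for such thinning appear in Miller (1979). Our contribution is the necessity of this condition for stabilization of linear plants, together with the results for higher moments. Necessity does not follow from Blackwell's theorem, because a linear plant with free inputs cannot pose an arbitrary decision problem. Theorem 4.5 shows that this obstacle is real.

Section 2 collects notation and standard facts. Section 3 formulates the problem and proves two lemmas on observation instants. The comparison theorems are in Section 4, examples are in Section 5, and Section 6 concludes.

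## 2. Mathematical Preliminaries

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. The indicator of an event $E$ is $\mathbf 1[E]$.

### 2.1 Discrete-Time Renewal Processes

An *observation law* is a probability distribution $\mu$ on $\mathbb N$ with finite mean $\hat\tau_\mu$. Its generating function is $\hat\mu(\zeta)=\sum_\tau\mu_\tau\zeta^\tau$. Under $\mu$, the observation instants $0=t_0<t_1<\cdots$ have independent increments with law $\mu$. We set $\xi(k)=1$ if $k$ is an observation instant and $\xi(k)=0$ otherwise.

The *periodic law* $\delta_T$ is concentrated at $T$. The *Bernoulli law* $\beta_\theta$, $0<\theta<1$, gives mass $\theta(1-\theta)^{\tau-1}$ to $\tau$.

Throughout, $g_k$ denotes the probability under $\mu$ that $\xi(k)=1$, with $g_k=0$ for $k<0$. Then $\sum_k g_k\zeta^k=1/(1-\hat\mu(\zeta))$, and under $\mu$,

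$$
\mathbb P[\xi(k+j)=1\mid \xi(0),\dots,\xi(k)]=g_j\quad\text{on }\{\xi(k)=1\},\qquad j\ge0. \tag{1}
$$

For $t_i\le k<t_{i+1}$, let $a(k)=k-t_i$ be the age and $\tau(k)=t_{i+1}-t_i$ the length of the current interval. The pair $(a,\tau)$ is an irreducible Markov chain with invariant probabilities $\mu_\tau/\hat\tau_\mu$ for $0\le a<\tau$. If $r$ is an independent finite, irreducible, aperiodic chain, then $(r,a,\tau)$ is irreducible and has the product invariant distribution. Time averages of bounded functions of this triple therefore converge almost surely to their invariant means (Norris, 1997).

### 2.2 Almost Sure and Moment Stability

A closed loop is *asymptotically stable almost surely* if, for every initial mode, two conditions hold:

- $x(k)\to0$ almost surely for every $x(0)$;
- $\mathbb P[\sup_k\|x(k)\|>\epsilon]\to0$ as $x(0)\to0$, for every $\epsilon>0$.

For a linear closed loop, it suffices that the transition matrix tends to zero almost surely.

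The closed loop is *stable in $p$th moment* if $\mathbb E\|x(k)\|^p\to0$ for every initial state and mode. The case $p=2$ is mean-square stability.

We also use the fact that a martingale with bounded increments almost surely either converges to a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$ (Durrett, 2010, Theorem 5.3.1). By Doob's decomposition, a submartingale with bounded increments therefore tends to $-\infty$ with probability zero.

## 3. Stabilizing Switched Stochastic Systems under Different Observation Laws

A *plant* is a system

$$
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad k\in\mathbb N_0, \tag{2}
$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and the mode $r$ is an irreducible, aperiodic Markov chain on a finite set $\mathcal M$. The mode is independent of $\xi$.

### 3.1 Feedback Control with Randomly Observed Modes

At time $k$, a controller has access to the states $x(0),\dots,x(k)$, to $\xi(0),\dots,\xi(k)$, and to $r(j)$ at the observation instants $j\le k$. It may also use a random seed that is independent of $(r,\xi)$. It may be designed with knowledge of the plant and of the observation law.

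An *unrestricted controller* lets $u(k)$ be any measurable function of these data. Given a finite set $\mathcal K\subset\mathbb R^{m\times n}$, a *$\mathcal K$-controller* uses the same data to select $K\in\mathcal K$ and applies $u(k)=Kx(k)$. Two simple examples are

$$
u(k)=K_{r(k-a(k))}\,x(k), \tag{3}
$$

$$
u(k)=\xi(k)K_{r(k)}\,x(k). \tag{4}
$$

Law (3) is the sample-and-hold law of Cetinkaya and Hayakawa (2014). Law (4) acts only at observation instants.

In every plant constructed below, the mode has a component $s(k)\in\{-1,1\}$. After time $0$, these signs are fair, mutually independent, and independent of the other components. Let $\mathcal G_k$ be generated by the seed, $\xi(0),\dots,\xi(k)$, $r(0),\dots,r(k-1)$, the components of $r(k)$ other than $s(k)$, and $\xi(k)s(k)$. For every controller, $x(k)$ and $u(k)$ are $\mathcal G_k$-measurable. On $\{\xi(k)=0\}$, the sign $s(k)$ is fair given $\mathcal G_k$. Our impossibility proofs use only this filtration or a larger one, so they cover controllers that infer past modes from the state.

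### 3.2 Probabilistic Properties of Observation Instants

For observation laws $\mu$ and $\nu$, define $w_0=1,w_1,w_2,\dots$ by

$$
\sum_{k\ge0}w_k\zeta^k=\frac{1-\hat\nu(\zeta)}{1-\hat\mu(\zeta)},
\qquad\text{that is,}\qquad
w_k=g_k-\sum_{\tau=1}^k\nu_\tau g_{k-\tau}. \tag{5}
$$

We say that $\mu$ *can be thinned to* $\nu$ if, under $\mu$, one can retain or discard each observation as it arrives so that the retained instants form a renewal process with law $\nu$ starting at $0$. The decisions may use past observation instants and independent randomization. The next lemma is a case of Rost's theorem, and we include its short proof.

**Lemma 3.1.** *If $w_k\ge0$ for all $k$, then $\mu$ can be thinned to $\nu$.*

*Proof.* By (5), $w_k+\nu_k=\sum_{\tau=1}^k\mu_\tau w_{k-\tau}$ for $k\ge1$. Retain time $0$. Retain an observation that arrives $k$ steps after the last retained one with probability $\nu_k/(w_k+\nu_k)$, interpreted as $0$ if the denominator vanishes.

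We claim that $w_k$ is the probability that $k$ is an observation instant and nothing in $\{1,\dots,k\}$ is retained. This holds for $k=0$. If it holds below $k$, then the probability that an observation arrives at $k$ with nothing retained in $\{1,\dots,k-1\}$ is $\sum_\tau\mu_\tau w_{k-\tau}=w_k+\nu_k$. The rule splits this probability into $\nu_k$ for retaining and $w_k$ for discarding, which proves the claim.

Thus the first retained interval has law $\nu$. The construction regenerates at each retained instant. ∎

**Lemma 3.2.** *Let the observation law be $\nu$. Let $f:\mathbb N\to[1/b,b]$, where $b\ge1$, satisfy $q:=\sum_\tau\nu_\tau f(\tau)<1$. Suppose that some observation instants are marked, and that whether $k$ is marked is determined by the mode path and $\xi(0),\dots,\xi(k)$. Let $N(k)$ be the number of marked instants $j\le k$, and let $Z(k)$ be the product of $f(\tau(j))$ over them.*

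*If $N(k)\to\infty$ almost surely, then $\mathbb E Z(k)\to0$. If $\mathbb E\,2^{-N(k)}$ decays exponentially, then so does $\mathbb E Z(k)$.*

*Proof.* Reveal the mode path at the outset, and reveal the length of each interval when it begins. In this filtration, $Z(k)q^{-N(k)}$ is a martingale with mean one. Hence, for every $j\in\mathbb N$,

$$
\mathbb E Z(k)\le q^j+b^j\,\mathbb P[N(k)<j]\le q^j+(2b)^j\,\mathbb E\,2^{-N(k)}.
$$

For the first claim, let $k\to\infty$ and then $j\to\infty$. For the second, take $j=\lceil\eta k\rceil$ with small $\eta>0$. ∎

## 4. Conditions for the Transfer of Stabilizability

### 4.1 A Necessary and Sufficient Condition

**Theorem 4.1.** *Let $\mu$ and $\nu$ be observation laws. Fix any $p>0$ in (iv) and any $p\in(0,1]$ in (v). The following statements are equivalent.*

(i) *$w_k\ge0$ for all $k\in\mathbb N$.*

(ii) *$\mu$ can be thinned to $\nu$.*

(iii) *For every plant and finite gain set $\mathcal K$, if a $\mathcal K$-controller achieves almost sure asymptotic stability under $\nu$, then a $\mathcal K$-controller does so under $\mu$.*

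(iv) *For every plant and finite gain set $\mathcal K$, if a $\mathcal K$-controller achieves $p$th moment stability under $\nu$, then a $\mathcal K$-controller does so under $\mu$.*

(v) *For every plant, if an unrestricted controller achieves $p$th moment stability under $\nu$, then an unrestricted controller does so under $\mu$.*

*If (i) fails, the counterexamples can be chosen with $n=2$, and with $m=1$ in (v). The controller under $\nu$ can be taken of the form (3) in (iii), and of the form (4) in (iv) and (v).*

*Proof.* Lemma 3.1 gives (i)⇒(ii). Under (ii), run the controller designed for $\nu$ on the retained observations. The state process then has the same law as under $\nu$, which gives (iii)–(v).

Suppose now that $w_\ell<0$ for some $\ell\ge1$. Put $G(\tau)=g_{\ell-\tau}$, so that $G(\tau)=0$ for $\tau>\ell$. By (5), we can choose $c\in(0,1)$ with

$$
g_\ell<c<\sum_\tau\nu_\tau G(\tau). \tag{6}
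$$

Both plants below offer the controller a wager. It may pay $c$ at an observation instant and collect $G(\tau)$ at an observation instant $\tau$ steps later. Under $\nu$, collecting at the next observation is profitable. Under $\mu$, the amount collected is the conditional probability of an observation $\ell$ steps after the wager began, so its mean cannot exceed $g_\ell$.

**Step 1: A plant with a finite gain set.** Let $D\ge\ell+2$ and $\varepsilon>0$ be parameters. The mode is $(d,s)$. The *clock* $d\in\{0,\dots,D\}$ advances by one while $d<D$. From $D$, it stays at $D$ or moves to $0$, each with probability $1/2$. This mode chain is irreducible and aperiodic. A *round* begins whenever $d=0$.

Define $2\times2$ matrices by $H_0e_1=H_0e_2=e_2$ and

$$
H_de_1=e_1,\qquad H_de_2=\exp\big(\varepsilon(c-G(d))\big)\,e_1,\qquad 1\le d\le\ell+1.
$$

For $i=(d,s)$, set $A_i=H_{\ell+1}$ if $d=\ell+1$ and $A_i=I$ otherwise. For $j\in\mathcal M$, set

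$$
F_{i,j}=\begin{cases}
H_d,& d\le\ell,\ j=(d,s),\\
\exp(\varepsilon)I,& d\le\ell,\ j=(d,-s),\\
A_i,&\text{otherwise}.
\end{cases}
$$

Let $B_i$ be the block row whose $j$th block is $F_{i,j}-A_i$. Let $K_j$ be the block column with $I$ in its $j$th block and zeros elsewhere. Then $A_i+B_iK_j=F_{i,j}$. We take $\mathcal K=\{0\}\cup\{K_j:j\in\mathcal M\}$.

**Step 2: No $\mathcal K$-controller stabilizes this plant under $\mu$.** Start from $x(0)=e_1$ and $d(0)=0$. The state is always a positive multiple of $e_1$ or $e_2$, and we call it *open* in the second case. It can be open only when $1\le d\le\ell+1$. For $d(k)=d\le\ell+1$, put

$$
\varphi(k)=\mathbb P[\xi(k-d+\ell)=1\mid\xi(0),\dots,\xi(k)]. \tag{7}
$$

Within a round, $\varphi$ is a martingale. By (1), $\varphi(k)=g_{\ell-d}$ whenever $\xi(k)=1$ and $d\le\ell$. Define

$$
Y(k)=\varepsilon^{-1}\ln\|x(k)\|+(c-\varphi(k))\,\mathbf 1[x(k)\text{ is open}].
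$$

Given $\mathcal G_k$ and $s(k)$, the mean of $Y(k+1)-Y(k)$ is as follows.

| Closed-loop matrix | State not open | State open |
|---|---|---|
| $I$ | $0$ | $0$ |
| $\exp(\varepsilon)I$ | $1$ | $1$ |
| $H_0$ | $c-\varphi(k)$ | does not occur |
| $H_d$, $1\le d\le\ell$ | $0$ | $\varphi(k)-G(d)$ |
| $H_{\ell+1}$ | $0$ | $\varphi(k)$ |

If $\xi(k)=1$, all these entries are nonnegative by (1) and (6). If $\xi(k)=0$, a negative entry can arise only from $H_d$ with $d\le\ell$, and it is at least $-1$. But a gain that can produce this matrix produces $H_d$ and $\exp(\varepsilon)I$ with conditional probability $1/2$ each.

Hence $Y$ is a submartingale with bounded increments, and Section 2.2 gives $\mathbb P[x(k)\to0]=0$. Also $\mathbb E Y(k)\ge Y(0)=0$, so Jensen's inequality gives $\mathbb E\|x(k)\|^p\ge\exp(-p\varepsilon)$ for all $k$.

**Step 3: This plant is stabilizable under $\nu$.** For any initial condition, after the first visit to $d=\ell+1$ each round begins with the state on the line spanned by $e_1$. Under (4), such a round beginning at time $S$ multiplies the state by $1$ if $\xi(S)=0$, and by $\exp(\varepsilon(c-G(\tau(S))))$ if $\xi(S)=1$.

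Put $f(\tau)=\exp(p\varepsilon(c-G(\tau)))$. By (6), $\sum_\tau\nu_\tau f(\tau)<1$ for small $\varepsilon$. Mark the observation instants with $d=0$; by Section 2.1 there are infinitely many. The first and the current round contribute bounded factors, so $\|x(k)\|^p\le C\|x(0)\|^pZ(k)$ for a constant $C$. Lemma 3.2 gives $p$th moment stability. Thus (iv) fails.

Now apply (3). Two visits of the clock to the same value $d\le\ell$ are more than $D$ steps apart. Hence, when $1\le a(k)\le D$, the held gain produces the matrix $A_{r(k)}$. So (3) and (4) give the same closed-loop matrices throughout every round with $a(S)\le D-\ell$. In any other round, $\ln\|x\|$ increases by at most $\varepsilon(\ell+2)$. Consequently,

$$
\|x(k)\|\le C\|x(0)\|\exp\Big(\varepsilon\sum_{j<k}\chi(j)\Big),
$$

where

$$
\chi=\mathbf 1[d=0]\Big((c-G(\tau))\,\mathbf 1[a=0]+(\ell+2)\,\mathbf 1[a>D-\ell]\Big).
$$

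The invariant mean of $\chi$ is a positive multiple of

$$
c-\sum_\tau\nu_\tau G(\tau)+(\ell+2)\sum_\tau\nu_\tau\max\{\tau-1-D+\ell,\,0\}.
$$

This is negative for large $D$, by (6) and $\hat\tau_\nu<\infty$. By the ergodic theorem, the transition matrix tends to zero exponentially, almost surely. Thus (iii) fails.

**Step 4: A plant with one free input.** Let $0<p\le1$ and put

$$
\Omega(\tau)=1+\frac{c-G(\tau)}4\in\Big[\frac34,\frac54\Big].
$$

The mode is $(d,b,s)$, with $d\in\{0,\dots,\ell\}$ and $b\in\{1,2\}$. The *branches* $b(k)$, $k\ge1$, are independent and uniform. The next value $d(k+1)$ and a weight $\lambda(d(k),b(k+1))$ are given by the following table.

| $d(k)$ | $b(k+1)=1$ | $b(k+1)=2$ |
|---|---|---|
| $0$ | next $0$, weight $1$ | next $1$, weight $1$ |
| $1\le d<\ell$ | next $d+1$, weight $1$ | next $0$, weight $\Omega(d)$ |
| $\ell$ | next $0$, weight $\Omega(\ell+1)$ | next $0$, weight $\Omega(\ell)$ |

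The $2\ell+4$ modes reachable from $(0,1,1)$ form an irreducible, aperiodic chain. Writing $z(k)=x_{b(k)}(k)$, define the plant by

$$
x(k+1)=\begin{bmatrix}
(2\lambda(d(k),1))^{1/p}\,\big(z(k)-s(k)u(k)\big)\\
(2\lambda(d(k),2))^{1/p}\,s(k)u(k)
\end{bmatrix}. \tag{8}
$$

**Step 5: No unrestricted controller stabilizes (8) under $\mu$.** Define $\varphi(k)$ by (7). Set $\psi(k)=1$ if $d(k)=0$, and $\psi(k)=1+(c-\varphi(k))/4$ otherwise. Let $V(k)=\psi(k)|z(k)|^p$. Omitting the argument $k$ on the right,

$$
\mathbb E[V(k+1)\mid\mathcal G_k]=C_1\,\mathbb E\big[|z-su|^p\mid\mathcal G_k\big]+C_2|u|^p, \tag{9}
$$

where $C_j=\lambda(d,j)\,\mathbb E[\psi(k+1)\mid\mathcal G_k,\ b(k+1)=j]$.

By the table, $C_1=\psi$ for $d<\ell$, and $C_1=1+c/4\ge\psi$ for $d=\ell$. Also $C_2=1+(c-\varphi)/4$ for $d=0$, and $C_2=\Omega(d)$ for $d\ge1$. There are two cases.

- If $\xi(k)=1$, then $C_2\ge\psi$ by (1) and (6). Since $p\le1$, we have $|z-su|^p+|u|^p\ge|z|^p$. So (9) is at least $V(k)$.
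- If $\xi(k)=0$, then $C_2\ge3/4\ge\psi/2$. One value of $s$ gives $|z-su|^p\ge|z|^p$, and the other gives $|z-su|^p\ge|z|^p-|u|^p$. So (9) is at least $\psi(|z|^p-|u|^p/2)+\psi|u|^p/2=V(k)$.

Starting from $x(0)=e_1$ and $r(0)=(0,1,1)$, we obtain $\mathbb E V(k)\ge1$. Hence $\mathbb E\|x(k)\|^p\ge4/5$ for all $k$.

**Step 6: Plant (8) is stabilizable under $\nu$.** Apply $u(k)=\xi(k)s(k)z(k)$, which has the form (4). Then $z(k+1)=0$ unless $b(k+1)=1+\xi(k)$, an event of probability $1/2$. Let $\tilde d$ be the path of $d$ obtained by always taking this branch. It depends only on $\xi$ and $d(0)$, and

$$
\mathbb E\big[|z(k)|^p\mid\xi\big]=|z(0)|^p\prod_{j<k}\lambda\big(\tilde d(j),1+\xi(j)\big).
$$

Mark the observation instants with $\tilde d=0$. At least one of any two consecutive observation instants is marked. The excursion of $\tilde d$ following a marked instant $S$ has total weight $\Omega(\tau(S))$. The displayed product is therefore at most a constant times $Z(k)$, with $f=\Omega$.

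By (6) and Lemma 3.2, $\mathbb E|z(k)|^p\to0$. Finally, for $k\ge1$,

$$
\mathbb E\|x(k)\|^p\le\mathbb E\big(|x_1(k)|^p+|x_2(k)|^p\big)=2\,\mathbb E|z(k)|^p.
$$

Thus (v) fails. ∎

We write $\mu\succeq\nu$ when the statements of Theorem 4.1 hold. By (ii), this relation transfers stabilizability for every moment order, with or without a gain restriction.

**Remark 4.2.** The separation in (iii) does not depend on marginal stability. In Step 2, the strong law for martingales with bounded increments gives $\liminf_k Y(k)/k\ge0$ almost surely. Multiply all $A_i$ and $B_i$ by a constant slightly larger than one. Then (3) still gives exponential convergence under $\nu$. Under $\mu$, the trajectory starting as in Step 2 diverges exponentially for every $\mathcal K$-controller, almost surely.

**Corollary 4.3.** *For observation laws $\mu$ and $\nu$:*

(a) *$\delta_T\succeq\nu$ if and only if $\nu$ is supported on multiples of $T$.*

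(b) *$\mu\succeq\delta_T$ if and only if $\mu=\delta_{T'}$ for a divisor $T'$ of $T$.*

(c) *$\beta_\theta\succeq\nu$ if and only if $\nu_k\le\theta\sum_{\tau\ge k}\nu_\tau$ for all $k$.*

(d) *If $\mu\succeq\nu$ and $\mu\ne\nu$, then $\hat\tau_\mu<\hat\tau_\nu$. In particular, distinct laws with the same observation rate are incomparable.*

(e) *If $\nu$ is supported on $\{1,\dots,\bar\tau\}$, it suffices to check $w_k\ge0$ for $k\le\bar\tau$.*

*Proof.* (a) Here $g_k=1$ at nonnegative multiples of $T$ and $g_k=0$ elsewhere. If $T\nmid k$, then $w_k\le-\nu_k$, which proves necessity. Sufficiency follows directly from (5).

(b) Since $w_T=g_T-1$, we need $g_T=1$. Then every infinite sequence of intervals from the support of $\mu$ has $T$ among its partial sums. In particular, each support point divides $T$. If $\tau<\tau'$ were two support points, the sequence $\tau,\tau',\tau',\dots$ would give $\tau'\mid T-\tau$, and hence $\tau'\mid\tau$, which is impossible. The converse follows from (a).

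(c) Here $g_k=\theta$ for $k\ge1$, so $w_k=\theta\sum_{\tau\ge k}\nu_\tau-\nu_k$.

(d) Letting $\zeta\uparrow1$ in (5) gives $\hat\tau_\nu/\hat\tau_\mu=1+\sum_{k\ge1}w_k$. The sum vanishes only if $\mu=\nu$.

(e) For $k>\bar\tau$, we have $w_k=\sum_\tau\mu_\tau w_{k-\tau}$. ∎

### 4.2 Higher Moments with Unrestricted Controllers

Write $\mu\succeq_p\nu$ if every plant that an unrestricted controller stabilizes in $p$th moment under $\nu$ can also be so stabilized under $\mu$. By Theorem 4.1, $\mu\succeq\nu$ implies $\mu\succeq_p\nu$, and the two relations coincide for $p\le1$. For $p>1$, Step 5 breaks down, because dividing the state between two coordinates reduces the sum of their $p$th powers. A martingale argument for the mean of the state still gives strong restrictions.

**Theorem 4.4.** *Let $p\ge1$ and $\mu\succeq_p\nu$.*

(a) *If $\nu$ is supported on $\{1,\dots,\bar\tau\}$, then $w_k=0$ for all $k\ge\bar\tau$. If $\mu$ also has bounded support, the polynomial $1-\hat\mu$ therefore divides $1-\hat\nu$.*

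(b) *If either $\mu$ or $\nu$ is periodic, then $\mu\succeq\nu$.*

*Proof.* (a) Suppose that $w_\ell\ne0$ for some $\ell\ge\bar\tau$. Use the mode $(d,s)$ of Step 1 with $D=\bar\tau+2$. For a parameter $L>0$, define

$$
x(k+1)=\begin{cases}
x+s\,(g_{\ell-d}\,e_1+e_2)\,u,&0\le d\le\bar\tau,\\
(1+1/L)(x_1+Lsx_2)\,e_1,&d=\bar\tau+1,\\
x,&d=D,
\end{cases} \tag{10}
$$

where the right side is evaluated at time $k$.

First consider any controller under $\mu$, starting from $x(0)=e_1$ and $d(0)=0$. Add the entire clock path to each $\mathcal G_k$. Let $S$ be the beginning of a round, so that $x_2(S)=0$, and write $\mathbb E_S$ for expectation given $\mathcal G_S$. Put $v_d=s(S+d)u(S+d)$ for $0\le d\le\bar\tau$. Given $\mathcal G_S$, these variables take finitely many values, and

$$
\mathbb E_S[v_d\,\xi(S+\ell)]=g_{\ell-d}\,\mathbb E_S[v_d]. \tag{11}
$$

Indeed, the contributions from $\{\xi(S+d)=1\}$ agree by (1). The contributions from its complement both vanish, because the sign is fair.

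The coordinates of the state at time $S+\bar\tau+1$ are

$$
X_1=x_1(S)+\sum_d g_{\ell-d}v_d,\qquad X_2=\sum_d v_d.
$$

By (11), $\mathbb E_SX_1=x_1(S)+\mathbb E_S[X_2\,\xi(S+\ell)]$. Put $\eta=\mathbb E_S|X_2|$. The next sign $s$ is independent of $(X_1,X_2)$, so

$$
\mathbb E_S|X_1+LsX_2|=\mathbb E_S\max\{|X_1|,L|X_2|\}
\ge\max\{|x_1(S)|-\eta,\ L\eta\}\ge\frac{L}{L+1}|x_1(S)|.
$$

Thus, given the clock path, the mean of $|x_1|$ does not decrease from the beginning of one round to the next. It follows that $\mathbb E\|x(k)\|\ge\mathbb P[d(k)=0]$, which has a positive limit. No controller achieves $p$th moment stability, whatever the value of $L$.

Under $\nu$, use $u=-\varepsilon\xi s x_1$ when $d=0$, and $u=-\xi s x_2$ when $1\le d\le\bar\tau$. Since the intervals are at most $\bar\tau$, in every round after the first we have $x_2=0$ when $d=\bar\tau+1$. Such a round multiplies the state by

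$$
(1+1/L)\Big(1-\varepsilon\,\xi(S)\big(g_\ell-g_{\ell-\tau(S)}\big)\Big).
$$

Put $f(\tau)=|1-\varepsilon(g_\ell-g_{\ell-\tau})|^p$. Then $\sum_\tau\nu_\tau f(\tau)=1-p\varepsilon w_\ell+O(\varepsilon^2)$. This is less than one for small $\varepsilon$ with the sign of $w_\ell$.

Mark the observation instants with $d=0$. The chain $(r,a,\tau)$ is finite and irreducible, so $\mathbb E\,2^{-N(k)}$ decays exponentially. Lemma 3.2 gives $\mathbb E Z(k)\le C\varrho^k$, with $\varrho<1$ independent of $L$. Therefore

$$
\mathbb E\|x(k)\|^p\le C_L\,(1+1/L)^{pk}\varrho^k\,\|x(0)\|^p,
$$

which tends to zero for large $L$. This contradicts $\mu\succeq_p\nu$.

(b) If $\nu=\delta_T$, part (a) gives $g_T=1$, and the proof of Corollary 4.3(b) applies.

Suppose instead that $\mu=\delta_T$ and that $\nu$ is not supported on multiples of $T$. We adapt the classical example of pathological sampling (Kalman, Ho and Narendra, 1963; see also Park and Sahai, 2011). Let $R$ be the rotation through $\pi/T$, and consider

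$$
x(k+1)=R\big(x(k)+s(k)u(k)e_1\big).
$$

Under $\delta_T$, the second coordinate of $R^{-k}x(k)$ is unchanged by a step with $T\mid k$. At all other steps, its increment has conditional mean zero. Conditioning on the seed gives $\mathbb E\|x(k)\|\ge|x_2(0)|$, so the plant is not stabilizable in $p$th moment.

Under $\nu$, take $u=-\xi s x_1$. The norm of the state never increases, and each observation after time $0$ multiplies it by $|\cos(\pi\tau/T)|$, where $\tau$ is the preceding interval. These factors are independent, identically distributed, and less than one with positive probability. Hence $x(k)\to0$ almost surely and in $p$th moment, a contradiction. Corollary 4.3(a) completes the proof. ∎

In particular, two distinct laws with the same largest interval are incomparable even for mean-square stabilization. The next theorem shows that $\succeq_2$ is nevertheless strictly weaker than $\succeq$. Thus the restriction on $p$ in Theorem 4.1(v) cannot be removed.

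**Theorem 4.5.** *Let $\mu=\beta_{1/2}$. Let $\nu$ have hazard rates $h_a=\nu_{a+1}/\sum_{\tau>a}\nu_\tau$ equal to $1/4$ for all $a\in\mathbb N_0$, except that $h_{10}=3/4$. Then $\mu\succeq_2\nu$, but $\mu\succeq\nu$ fails.*

*Proof.* The last assertion follows from Corollary 4.3(c). For the first, we construct a signed analogue of thinning, show that it is an $L^2$ contraction, and implement it by feedback.

**Step 1: Signed weights.** A *record* is a word $y\in\{0,1\}^k$ representing $\xi(1),\dots,\xi(k)$. Its age is its number of trailing zeros. Choose numbers $h(y)$ with

$$
|h(y)-h_{\mathrm{age}(y)}|\le10^{-3}\,2^{-k},\qquad y\in\{0,1\}^k. \tag{12}
$$

Let $\tilde{\mathbb E}$ denote expectation for the process that extends $y$ by a $1$ with probability $h(y)$. By (12), the probability of any record for this process is at most $C$ times its probability under $\nu$, with $C$ independent of the record and of $h$.

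For records $y,v$ of equal length, define $\Lambda(\emptyset\mid\emptyset)=1$ and

$$
\begin{aligned}
\Lambda(y1\mid v0)&=0,&\Lambda(y0\mid v0)&=\Lambda(y\mid v),\\
\Lambda(y1\mid v1)&=2h(y)\Lambda(y\mid v),\qquad&\Lambda(y0\mid v1)&=(1-2h(y))\Lambda(y\mid v).
\end{aligned} \tag{13}
$$

The weights of the two extensions of $y$ sum to the weight of $y$. Also, $\Lambda(y\mid v)=0$ unless $y\le v$ entrywise. For $f:\{0,1\}^k\to\mathbb R$, put

$$
\Gamma_k(f)=2^{-k}\sum_v\Big(\sum_y\Lambda(y\mid v)f(y)\Big)^2.
$$

**Step 2: Contraction.** We prove by induction on $k$ that

$$
\Gamma_k(f)\le\tilde{\mathbb E}f^2, \tag{14}
$$

$$
\Gamma_k(f)\le0.84^a\,\tilde{\mathbb E}f^2\quad\text{if $f$ is supported on records of age }a\le10. \tag{15}
$$

Both statements are immediate for $k=0$. For $f$ on $\{0,1\}^{k+1}$, write $f_j(y)=f(yj)$, $\Delta=f_1-f_0$, and $\bar f=f_0+h\Delta$. By (13) and the parallelogram identity,

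$$
\Gamma_{k+1}(f)=\tfrac12\Gamma_k(\bar f-h\Delta)+\tfrac12\Gamma_k(\bar f+h\Delta)=\Gamma_k(\bar f)+\Gamma_k(h\Delta). \tag{16}
$$

On the other hand, $\tilde{\mathbb E}f^2=\tilde{\mathbb E}\bar f^2+\tilde{\mathbb E}[h(1-h)\Delta^2]$.

By (12), $h/(1-h)\le3.1$ at age $10$, and $h/(1-h)\le0.34$ at all other ages. Split $h\Delta$ into its parts on these two sets, and apply (15) to the first and (14) to the second. The triangle inequality for $\Gamma_k^{1/2}$ and the Cauchy–Schwarz inequality give

$$
\Gamma_k(h\Delta)\le\big(3.1\cdot0.84^{10}+0.34\big)\,\tilde{\mathbb E}[h(1-h)\Delta^2].
$$

The constant is less than $0.89$. Together with (16), this proves (14) at level $k+1$, and hence (15) for age zero.

Now let $f$ be supported on age $a+1\le10$. Then $f_1=0$, and $f_0$ is supported on age $a$. At this age, (12) gives $\tfrac12+\tfrac12(1-2h)^2\le0.84(1-h)$. Therefore

$$
\Gamma_{k+1}(f)=\tfrac12\Gamma_k(f_0)+\tfrac12\Gamma_k\big((1-2h)f_0\big)
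\le0.84^{a+1}\,\tilde{\mathbb E}[(1-h)f_0^2]=0.84^{a+1}\,\tilde{\mathbb E}f^2.
$$

This completes the induction.

**Step 3: Implementation.** Take any plant and a controller that stabilizes it in mean square under $\nu$. Fix the initial condition and this controller's seed. For $y\in\{0,1\}^k$ and a mode path $r$, let $u'(k;y,r)$ and $x'(k+1;y,r)$ be the input and next state that this controller would produce with record $y$. For the actual record $v\in\{0,1\}^k$, define

$$
u(k)=\sum_y\Lambda(y\mid v)\,u'(k;y,r),\qquad
x(k+1)=\sum_y\Lambda(y\mid v)\,x'(k+1;y,r). \tag{17}
$$

Since the weights of the extensions of a record sum to its weight, (17) satisfies (2). It remains to show that $u(k)$ is determined by the data available under $\mu$.

Draw the numbers $h(y)$ independently and uniformly from the intervals (12), and include them in the new controller's seed. For fixed $v$, the weights $\Lambda(y\mid v)$, $y\le v$, are linearly independent polynomials in these numbers. Indeed, setting the relevant variables $2h$ equal to $0$ or $1$ makes any chosen weight one and all the others zero.

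The virtual states $x'$ do not depend on $h$, and there are only countably many finite records and mode paths. The following therefore holds almost surely: if two mode paths give the same sum $x(k+1)$ in (17), they give the same $x'(k+1;y,\cdot)$ for every $y\le v$.

Thus the measured states determine all virtual states that carry nonzero weight. Each of these virtual loops needs mode samples only at actual observation instants, because $y\le v$. The controller can therefore evaluate $u(k)$ in (17) using any mode path that reproduces its data.

Under $\mu$, the record $v$ is uniform and independent of the mode and the seeds. Apply (14) to each coordinate in (17), use the bound $C$ from Step 1, and average over the mode path and the seeds. This gives

$$
\mathbb E_\mu\|x(k+1)\|^2\le C\,\mathbb E_\nu\|x'(k+1)\|^2\longrightarrow0.\qquad∎
$$

**Remark 4.6.** The controller in Theorem 4.5 uses exact state measurements and unbounded memory, so the result is one of existence. The gap between $\succeq$ and $\succeq_2$ resembles the gap between the degradation and less-noisy orders of communication channels, the second of which also has a quadratic characterization (Makur and Polyanskiy, 2018).

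## 5. Illustrative Examples

**Example 5.1 (Random and periodic observation).** Consider (8) with $p=1$, $\ell=1$ and $c=1/200$. Here $G(1)=1$ for every law, so this six-mode plant does not depend on $\mu$. Steps 5 and 6 of Theorem 4.1 show that it is stabilizable in first moment exactly when an interval of length one has probability greater than $1/200$. It is therefore stabilizable when one percent of the mode samples arrive independently. It is not stabilizable under any periodic law with $T\ge2$, even if half of all modes are observed.

The advantage can also go the other way. For $\mu=\beta_{0.99}$ and $\nu=\delta_{100}$, we have $w_{100}=-0.01$. By Theorem 4.4, some planar plant is mean-square stabilizable with one periodic observation every hundred steps, but not when 99 percent of the samples arrive independently.

**Example 5.2 (Shorter intervals).** Let $\mu_1=\mu_2=1/2$, so that $(g_0,g_1,g_2,g_3)=(1,\tfrac12,\tfrac34,\tfrac58)$. For $\nu_2=3/4$ and $\nu_3=1/4$, the series (5) equals $1+\zeta/2$. Hence $\mu\succeq\nu$. The thinning discards each observation that immediately follows a retained one.

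Now lengthen the intervals by taking $\nu_2=\nu_3=1/2$. Then $w_3=-1/8$, and the guarantee is lost. With $p=1$, $\ell=3$ and $c=11/16$, plant (8) has ten modes and

$$
\big(\Omega(1),\Omega(2),\Omega(3),\Omega(4)\big)=\tfrac1{64}(63,67,59,75).
$$

It is stabilizable in first moment under $\nu$, where $\sum_\tau\nu_\tau\Omega(\tau)=63/64$, but not under $\mu$. Theorem 4.4 gives a mean-square counterexample for the same pair.

Finally, let $\mu$ be uniform on $\{2,3,4,5\}$, as in the second example of Cetinkaya and Hayakawa (2014). Then $g_5=3/8$, so $w_5=-5/8$ for $\nu=\delta_5$. Stabilizability at the longest interval thus does not imply stabilizability under $\mu$, in any of the senses of Theorems 4.1 and 4.4. A guarantee based only on the longest interval needs further assumptions on the plant.

## 6. Conclusion

We characterized when stabilizability of every Markov jump linear system transfers from one renewal observation law to another. The criterion is nonnegativity of the coefficients of $(1-\hat\nu)/(1-\hat\mu)$. It is exact for almost sure and moment stabilization with finite gain sets, and for moments of order at most one with unrestricted controllers.

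For higher moments with unrestricted controllers, we proved that the criterion remains exact when either law is periodic, obtained a divisibility condition for bounded intervals, and showed that the mean-square order is strictly weaker. We have not determined that order for all pairs of laws, and we make no necessity claim for almost sure stabilization with unrestricted controllers.
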